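\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{{\mathbb R}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\A}{\mathcal A}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\mes}{\operatorname{mes}}
\newcommand{\inte}{\operatorname{int}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}

\title{$L^1$-optimal Stabilization of Linear Systems\\ without Hyperbolicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider the minimum fuel problem for a controllable linear system with control in the Euclidean ball and an arbitrary spectrum. We find all systems whose infinite horizon problem is solvable from every stabilizable state, and we estimate the worst-case gap, over a ball of such states, between the finite and infinite horizon costs. If there are non-zero imaginary eigenvalues, the estimate is sharp, up to constant factors in the cost and the horizon, for all single-input systems and for almost all input matrices.
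\end{abstract}

\section{Introduction}

The $L^1$-norm of the control is the usual model of fuel consumption. Waiting is free for this cost, so one may ask how much is saved if the time is unlimited, and how long it takes to get most of the saving. The finite horizon problem is classical (see \cite{Ha,Ne}). For the infinite horizon, Agrachev and Kazandjian \cite[Theorem~3]{AK} proved that the optimal control exists, is unique and has compact support, provided that the drift matrix is hyperbolic, that is, has no eigenvalues on the imaginary axis. The problem then reduces to a finite horizon one. They also computed the cost for two non-hyperbolic planar systems. Hyperbolicity is assumed as well in the turnpike theorem of \cite{SN}. For the $L^2$-cost and unbounded controls, it is necessary for solvability from all states \cite{BC}.

In this paper the system is controllable, the control belongs to the Euclidean ball, and the drift matrix is arbitrary. We give a necessary and sufficient condition for the conclusions of \cite[Theorem~3]{AK}, uniqueness excepted, to hold for all stabilizable states. It is strictly weaker than hyperbolicity. For every system we estimate the loss caused by a finite horizon $T$. If the imaginary eigenvalues have rank $d\ge1$ over $\mathbb Q$, the estimate is sharp, up to constant factors in the cost and the horizon, for all single-input systems and for almost all input matrices. For these systems and almost all frequencies, the largest loss over a ball around the origin has exact order $T^{-2/d}$, or $T^{-2/(d+2)}$ if an imaginary eigenvalue has a non-trivial Jordan block. For exceptional frequencies it may decay arbitrarily slowly.

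We use convex duality, which is a standard tool for fuel problems \cite{Ne}. The dual formula for the limit cost is close to the classical theory of controllability regions with limited resources \cite{Fo,SF}; our contribution to it is the error estimate. The torus generated by the imaginary eigenvalues was used in \cite{GO,Ov} to describe limit shapes of reachable sets of impulsive systems.

\section{Finite Horizon}

Throughout the paper, the system
$$
\dot x=Ax+Bu,\qquad x\in\R^n,\quad u\in U=\{v\in\R^m:|v|\le1\}, \eqno(1)
$$
satisfies the Kalman rank condition, and $|\cdot|$ is the Euclidean norm. Controls are measurable, and we identify those which agree almost everywhere. As in \cite{AK}, $x(t;u)$ is the trajectory starting at $x_0$, the cost is $J(u)=\int|u|\,dt$, $\A_T$ is the set of states which can be brought to the origin at time $T$, and $\mu_T(x_0)$ is the least cost of doing so. This minimum is attained, $\A_T$ is a compact convex neighborhood of the origin, and $\A_T\subset\inte\A_{T'}$ for $T<T'$ (see \cite[Section~2]{AK}). Clearly $\mu_T$ is convex, does not increase with $T$, and is at most $T$.

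Covectors are rows, and $*$ denotes transposition. The switching function of a covector $p$ is
$$
f_p(t)=-(pe^{-tA}B)^*\in\R^m.
$$
It is analytic, and the Kalman condition says that $f_p\not\equiv0$ for $p\ne0$. Hence $\max_{[0,1]}|f_p|$ is a norm of $p$, and $f_p$ is bounded on $\R$ if and only if $pe^{-tA}$ is. For any control we have
$$
pe^{-tA}x(t;u)=px_0-\int_0^t\langle f_p,u\rangle\,ds, \eqno(2)
$$
$$
\langle f_p(t),u(t)\rangle-|u(t)|\le(|f_p(t)|-1)_+, \eqno(3)
$$
where $a_+=\max\{a,0\}$. We call $u$ {\it $p$-extremal} if (3) is an equality almost everywhere. This means that $u=f_p/|f_p|$ where $|f_p|>1$, $u=0$ where $|f_p|<1$, and $u=\sigma f_p$ with $0\le\sigma\le1$ where $|f_p|=1$. We set $H_T(p)=\int_0^T(|f_p|-1)_+\,dt$. The following fact is standard.

\begin{prop} If $x_0\in\inte\A_T$, then $\mu_T(x_0)=\max_p\,(px_0-H_T(p))$. Any maximizer satisfies $\mes\{t\in[0,T]:|f_p(t)|>1\}\le\mu_T(x_0)$.
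\end{prop}

\noindent{\bf Proof.} If $u$ brings $x$ to the origin at time $T$, then $px-J(u)\le H_T(p)$ by (2) and (3), with equality exactly for $p$-extremal $u$. Every control brings some point to the origin, so $H_T(p)=\max_{x\in\A_T}(px-\mu_T(x))$. This maximum is attained at $x_0$ if $p$ is a subgradient of $\mu_T$ at $x_0$, and subgradients exist at interior points. The formula follows. If $p$ is a maximizer, then an optimal control is $p$-extremal and has norm 1 wherever $|f_p|>1$. $\square$

\medskip
Let $\R^n=E^+\oplus E^c\oplus E^-$ be the invariant splitting given by the eigenvalues with positive, zero and negative real parts, and let $P^+\oplus P^c\oplus P^-$ be the dual splitting of covectors. Fix $\alpha>0$ smaller than all non-zero numbers $|\re\lambda|$, where $\lambda$ is an eigenvalue. Write $A=S+N$, where $S$ is semisimple, $N$ is nilpotent and $SN=NS$. The covectors whose switching functions are bounded on $\R$ form the space
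$$
Z=\{q\in P^c:qN=0\},\quad\text{with the norm}\quad\|q\|=\sup_{t\in\R}|f_q(t)|.
$$
This norm is invariant under $q\mapsto qe^{-tA}$. We set $\nu=0$ if $Z=P^c$ and $\nu=1$ otherwise. Thus $\nu=1$ means that there is a non-trivial Jordan block on the imaginary axis.

Below, $c$ and $C$ are positive constants which may change from line to line. They depend only on the system and on the data fixed in the statement.

\begin{prop} Fix $M>0$. Let $T\ge M+1$ and $\mes\{t\in[0,T]:|f_p(t)|>1\}\le M$. Then there exist $\xi\in P^+$ and $q\in Z$ such that $|\xi|+|q|\le C$ and
$$
|(p-\xi-q)e^{-tA}|\le C\Big(\nu\,\frac{1+t}T+e^{-\alpha(T-t)}\Big),\qquad 0\le t\le T. \eqno(4)
$$
\end{prop}

\noindent{\bf Proof.} Consider the covectors $p'$ such that $|f_{p'}|\le1$ on some subset of $[0,M+1]$ of measure at least 1. They form a bounded set. Otherwise, normalizing an unbounded sequence, we get a limit $\bar p\ne0$ such that $\mes\{t\in[0,M+1]:|f_{\bar p}|\le\e\}\ge1$ for all $\e>0$. This is impossible, since the zeros of $f_{\bar p}$ are isolated.

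Applying this to $p'=pe^{-sA}$, $0\le s\le T-M-1$, we get $|pe^{-tA}|\le C$ on the whole of $[0,T]$. The same bound holds for the components $\xi\in P^+$, $p^c\in P^c$, $p^-\in P^-$ of $p$. In particular,
$$
|p^-e^{-tA}|=|(p^-e^{-TA})e^{(T-t)A}|\le Ce^{-\alpha(T-t)}.
$$
If $\nu=0$, we take $q=p^c$.

Let $\nu=1$. The group $e^{tS}$ is bounded on $P^c$, so the polynomial $p^ce^{-tN}$ is bounded by $C$ on $[0,T]$. All norms on polynomials of degree less than $n$ in $t/T$ are equivalent, hence $|p^cN^j|\le CT^{-j}$. Since $Z$ is the kernel of $N$ on $P^c$, there is $q\in Z$ with $|p^c-q|\le C|p^cN|\le C/T$. Then
$$
(p^c-q)e^{-tN}=p^c-q+\sum_{j\ge1}\frac{(-t)^j}{j!}\,p^cN^j
$$
has norm at most $C(1+t)/T$ on $[0,T]$, and (4) follows. $\square$

\medskip
Let $\omega=(\omega_1,\ldots,\omega_d)$ be a basis of the additive group generated by the real numbers $\lambda$ such that $i\lambda$ is an eigenvalue of $A$. For $q\in Z$ we have $f_q(t)=F_q(t\omega)$, where $F_q$ is a trigonometric polynomial on $\T^d=\R^d/2\pi\mathbb Z^d$ which depends linearly on $q$. We write $|\theta-\theta'|$ for the distance on $\T^d$. By Kronecker's theorem,
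$$
\|q\|=\max_{\T^d}|F_q|=\limsup_{t\to+\infty}|f_q(t)|.
$$
For $d\ge1$ we set
$$
\delta(L)=\max_{\theta\in\T^d}\,\min_{0\le t\le L}|t\omega-\theta|,\qquad \rho(L)=\max\{\delta(L),L^{-1/d}\},
$$
and for $d=0$ we set $\rho=0$. The function $\rho$ is continuous, non-increasing, and tends to zero as $L\to\infty$.

\begin{lemma} Fix $M>0$. There is $L_0$ such that, for all $L\ge L_0$ and $q\in Z$, the inequality $|f_q(t)|\ge(1-C\rho(L)^2)\|q\|$ holds on a subset of $[L,3L]$ of measure greater than $M$.
\end{lemma}

\noindent{\bf Proof.} If $d=0$, then $f_q$ is constant. Let $d\ge1$, $\|q\|=1$ and $r=\kappa\rho(L)$, where $\kappa\ge1$. We take $L_0$ so large that $r\le1$. Averaging over $\T^d$ gives a point $\theta$ such that $W=\{t\in[0,L]:|t\omega-\theta|\le r\}$ has measure at least $cLr^d\ge c\kappa^d$. We choose $\kappa$ so that $c\kappa^d>M$.

Let $|F_q(\theta_q)|=1$. There is $s\in[L,2L]$ with $|s\omega+\theta-\theta_q|\le\delta(L)\le r$. Then $|t\omega-\theta_q|\le2r$ for $t\in s+W$. The function $\langle F_q,F_q(\theta_q)\rangle$ attains its maximum 1 at $\theta_q$, and its second derivatives are bounded uniformly in $q$. Hence $|f_q|\ge1-Cr^2$ on $s+W$. $\square$

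\section{Infinite Horizon}

A control $u:[0,\infty)\to U$ {\it stabilizes} $x_0$ if $J(u)<\infty$ and $x(t;u)\to0$ as $t\to\infty$. The stabilizable states form the open set $\A_\infty=\bigcup_T\A_T$. We denote by $\mu_\infty(x_0)$ the infimum of $J$ over the stabilizing controls, and we call such a control {\it optimal} if it attains the infimum.

If $u$ stabilizes $x_0$, then (2) gives
$$
px_0=\int_0^\infty\langle f_p,u\rangle\,dt,\qquad\forall\,p\in P^+\oplus Z. \eqno(5)
$$
If $\nu=0$, the converse holds for any control of finite cost. Indeed, (2) and (5) applied to $pe^{tA}$ give
$$
px(t;u)=\int_t^\infty\langle f_p(s-t),u(s)\rangle\,ds\to0,\qquad p\in P^+\oplus P^c,
$$
and the $E^-$-component of the trajectory tends to zero for every integrable $u$.

We set
$$
D=\{\xi+q:\ \xi\in P^+,\ q\in Z,\ \|q\|\le1\},\qquad H(p)=\int_0^\infty(|f_p|-1)_+\,dt.
$$
On $D$ we have $H(\xi+q)\le\int_0^\infty|f_\xi|\,dt<\infty$. By (3) and (5), any control which stabilizes $x_0$ satisfies
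$$
px_0-H(p)\le J(u),\qquad p\in D, \eqno(6)
$$
with equality if and only if it is $p$-extremal.

\begin{theorem} For any $x_0\in\A_\infty$,
$$
\mu_\infty(x_0)=\max_{p\in D}\,\big(px_0-H(p)\big). \eqno(7)
$$
Moreover, for any compact $Q\subset\A_\infty$ there exist $C$ and $L_0$ such that
$$
0\le\mu_T(x_0)-\mu_\infty(x_0)\le C\Big(\rho(L)^2+\nu\,\frac LT+e^{-\alpha L}\Big) \eqno(8)
$$
whenever $x_0\in Q$ and $L_0\le L\le T/6$.
\end{theorem}

\noindent{\bf Proof.} Choose $M$ with $Q\subset\inte\A_M$, and take $L_0\ge M+1$ as in Lemma~1. Let $p$ be a maximizer in Proposition~1. Since $\mu_T(x_0)\le M$, Proposition~2 applies and gives $\hat p=\xi+q$ with $|\hat p|\le C$. Put $\beta=\nu L/T+e^{-\alpha L}$. By (4), $|p-\hat p|\le C\beta$ and $|f_p-f_{\hat p}|\le C\beta$ on $[0,3L]$. Also $|f_\xi|\le C\beta$ on $[L,\infty)$.

The set in Lemma~1 has measure greater than $M$, so it contains a point where $|f_p|\le1$. At this point $\|q\|-C\rho(L)^2\le|f_q|\le1+C\beta$. Therefore, with $\e=C(\rho(L)^2+\beta)$,
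$$
|p-\hat p|\le\e,\qquad |f_{\hat p}|\le|f_p|+\e\ \text{ on }[0,L],\qquad |f_{\hat p}|\le1+\e\ \text{ on }[L,\infty). \eqno(9)
$$
Let $\tilde p=\hat p/(1+\e)$. The last inequality in (9) shows that $\tilde p\in D$ and that $(|f_{\tilde p}|-1)_+$ vanishes on $[L,\infty)$. The second one shows that $(|f_{\tilde p}|-1)_+\le(|f_p|-1)_+$ on $[0,L]$. Thus $H(\tilde p)\le H_T(p)$, while $|\tilde p-p|\le C\e$. Together with (6), this gives
$$
\mu_T(x_0)-C\e\le\tilde px_0-H(\tilde p)\le\mu_\infty(x_0)\le\mu_T(x_0),
$$
and (8) is proved.

Now let $T\to\infty$ with $L=\sqrt T$, so that $\e\to0$. The covectors $\tilde p$ are bounded and have a limit point $\bar p\in D$. By Fatou's lemma, $\bar px_0-H(\bar p)\ge\mu_\infty(x_0)$. In view of (6), this proves (7). $\square$

\medskip
For a linear functional $y$ whose domain contains $Z$, we set $\|y\|_*=\max\{y(q):q\in Z,\ \|q\|\le1\}$. In particular, $\|x\|_*=\max_{\|q\|\le1}qx$ for $x\in\R^n$.

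\begin{corollary} If $x_0\in\A_\infty\cap(E^c\oplus E^-)$, then $\mu_\infty(x_0)=\|x_0\|_*$. Any $q\in Z$ with $\|q\|\le1$ and $qx_0=\|x_0\|_*$ is a maximizer in (7).
\end{corollary}
\noindent This follows from the relations $(\xi+q)x_0=qx_0$ and $H(\xi+q)\ge0=H(q)$.

\medskip
In general, a part of the fuel is spent later and later as $T$ grows. The next theorem computes this part.

\begin{theorem} Let $x_0\in\A_\infty$, and let $p=\xi+q$ be any maximizer in (7).
\begin{enumerate}
\item A control which stabilizes $x_0$ is optimal if and only if it is $p$-extremal.
\item There is a $p$-extremal control $\bar u$ of finite cost such that the functional $y(p')=p'x_0-\int_0^\infty\langle f_{p'},\bar u\rangle\,dt$ on $P^+\oplus Z$ vanishes on $P^+$, and
$$
\mu_\infty(x_0)-J(\bar u)=\|y\|_*=y(q).
$$
\item If $|f_p|\not\equiv1$, then no control other than $\bar u$ is optimal. If also $\nu=0$, then $\bar u$ is optimal if and only if $y=0$.
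\item If $\nu=0$ and $\|q\|<1$, then the optimal control exists, is unique and has compact support. Its norm takes only the values 0 and 1 and switches finitely many times.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof.} Statement 1 is the case of equality in (6).

Let $u_k$ be optimal for the horizon $k$, extended by zero. A subsequence converges weakly-$*$ in $L^\infty$ to a control $\bar u$, and $\int_0^\tau|\bar u|\le\liminf\int_0^\tau|u_k|$ for every $\tau$. Since $J(u_k)\to\mu_\infty(x_0)$, we get $J(\bar u)\le\mu_\infty(x_0)$. Switching functions of elements of $P^+$ are integrable on $[0,\infty)$, so (5) passes to the limit for them, and $y$ vanishes on $P^+$. For $q'\in Z$ we have
$$
q'x_0-\int_0^\tau\langle f_{q'},u_k\rangle\,dt=\int_\tau^\infty\langle f_{q'},u_k\rangle\,dt\le\|q'\|\Big(J(u_k)-\int_0^\tau|u_k|\,dt\Big).
$$
Letting $k\to\infty$ and then $\tau\to\infty$, we obtain $\|y\|_*\le\mu_\infty(x_0)-J(\bar u)$. Now (3) gives
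$$
\mu_\infty(x_0)=y(q)+\int_0^\infty\langle f_p,\bar u\rangle\,dt-H(p)\le y(q)+J(\bar u)\le\|y\|_*+J(\bar u)\le\mu_\infty(x_0).
$$
All these inequalities are equalities, which is statement 2.

If $|f_p|\not\equiv1$, then $|f_p|=1$ only at isolated points, so there is only one $p$-extremal control. For $\nu=0$ it stabilizes $x_0$ exactly when (5) holds, that is, when $y=0$. This is statement 3. Finally, if $\|q\|<1$, then $y(q)=\|y\|_*$ forces $y=0$, and $|f_p(t)|<1$ for large $t$. Statement 4 follows. $\square$

\medskip
If $A$ is hyperbolic, then $Z=0$ and statement 4 gives back \cite[Theorem~3]{AK}. To see how far that theorem extends, we introduce two conditions.
\begin{itemize}
\item[(I)] $q(ABB^*+BB^*A^*)q^*=0$ for all $q\in P^c$.
\item[(II)] For all $\xi\in P^+$ and $q\in Z$, the function $\langle f_\xi,f_q\rangle$ either changes sign on $\R$ or vanishes identically.
\end{itemize}
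Differentiation of $|f_q|^2$ shows that (I) holds if and only if $|f_q|$ is constant for every $q\in P^c$. In this case $\nu=0$, and $\|\cdot\|$ is the Euclidean norm with the scalar product $(q',q)=q'BB^*q^*\equiv\langle f_{q'},f_q\rangle$.

A non-zero real-valued linear combination $h$ of functions $t^je^{-\lambda t}$, $\lambda\in\mathbb C$, has the form $t^je^{-at}(g(t)+o(1))$ as $t\to+\infty$. Here $a$ is real, and $g\ne0$ is a trigonometric polynomial with arbitrary real frequencies, which we call the {\it leading coefficient}. If $g$ changes sign, then, by almost periodicity, both sets $\{t\ge0:\pm h(t)>0\}$ have infinite measure. This is the case if all exponents $\lambda$ are non-real, because $g$ then has zero mean. In particular, (II) holds if no eigenvalue with positive real part has the same imaginary part as an eigenvalue on the imaginary axis.

\begin{lemma} Assume (II). If $\xi\in P^+$, $q\in Z$ and $h=\langle f_\xi,f_q\rangle\not\equiv0$, then the set $\{t\ge0:h(t)>0\}$ has infinite measure.
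\end{lemma}

\noindent{\bf Proof.} Split $\xi=\sum_a\xi_a$ according to the real parts $a$ of the eigenvalues. Then
$$
h(t)=\sum_{a,j}\frac{t^j}{j!}\,e^{-at}g_{a,j}(t),\qquad g_{a,j}(t)=-e^{at}\xi_a(-N)^je^{-tS}Bf_q(t),
$$
and the $g_{a,j}$ are trigonometric polynomials. Take the smallest $a$, and then the largest $j$, for which $g_{a,j}\not\equiv0$. The leading coefficient of $h$ is $g_{a,j}/j!$. The same expansion for $\xi'=\xi_a(-N)^j$ reduces to $\langle f_{\xi'},f_q\rangle=e^{-at}g_{a,j}$. By (II), $g_{a,j}$ changes sign. $\square$

\begin{theorem} The following properties are equivalent:
\begin{enumerate}
\item[(a)] every $x_0\in E^c$ close enough to the origin has an optimal control;
\item[(b)] conditions (I) and (II) hold;
\item[(c)] every $x_0\in\A_\infty$ has an optimal control with compact support, whose norm takes only the values 0 and 1 and switches finitely many times.
\end{enumerate}
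Moreover, the optimal control exists and is unique for every $x_0\in\A_\infty$ if and only if $A$ is hyperbolic.
\end{theorem}

\noindent{\bf Proof.} Clearly (c) implies (a).

\smallskip
{\it (a) implies (b).} If $\nu=1$, there is a small non-zero $x_0\in E^c$ annihilated by $Z$. Its cost is zero by Corollary~1, but the zero control does not stabilize it. Hence $\nu=0$ and $\|\cdot\|_*$ is a norm on $E^c$. Its unit ball $K$ is invariant under $e^{tA}$. Let $B^c$ be the composition of $B$ with the projection onto $E^c$. Since $|qB|\le\|q\|$, we have $B^cU\subset K$.

Let $x$ be an extreme point of $K$, where we may assume $E^c\ne0$, and let $u$ be optimal for $\e x$, with a small $\e>0$. Then $J(u)=\e$, and (5) reads
$$
x=\int_{\{u\ne0\}}\Big(-e^{-tA}B^c\frac{u}{|u|}\Big)\,\frac{|u|}\e\,dt.
$$
This is an average of points of $K$. As $x$ is extreme, almost all of them are equal to $x$. Thus $e^{tA}x\in B^cU$ for $t$ in a set of positive measure. By analyticity, $e^{tA}x$ lies in the image of $B^c$ for all $t$. Let $v(t)$ be the least-norm solution of $B^cv=e^{tA}x$. It is analytic, and $|v(t)|\ge\|e^{tA}x\|_*=1$, with equality on a set of positive measure. Hence $|v(0)|=1$ and $x\in B^cU$.

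Since $K$ is the convex hull of its extreme points, $K=B^cU$. Therefore $\|q\|=|qB|=|f_q(0)|$ on $P^c$, and the invariance of the norm gives (I).

Suppose that $h=\langle f_\xi,f_q\rangle\ge0$, $h\not\equiv0$ and $\|q\|=1$. Take a small $x_0\in E^c$ with $qx_0=\|x_0\|_*>0$. By Corollary~1 and Theorem~2, its optimal control is $\sigma f_q$, where $\sigma\ge0$ and $\int\sigma>0$. Since $h>0$ almost everywhere, (5) gives $0=\xi x_0=\int_0^\infty\sigma h\,dt>0$. This contradiction proves (II).

\smallskip
{\it (b) implies (c).} Let $p=\xi+q$, $\bar u$ and $y$ be as in Theorem~2. If $\|q\|<1$, its statement 4 applies. Let $\|q\|=1$; then
$$
|f_p|^2=1+2\langle f_\xi,f_q\rangle+|f_\xi|^2.
$$
By Lemma~2, the middle term is non-negative on a subset of $[0,\infty)$ of infinite measure. If $\xi\ne0$, then $|f_p|>1$ almost everywhere on this subset, which contradicts $J(\bar u)<\infty$. Hence $p=q$ and $\bar u=\sigma f_q$ with $0\le\sigma\le1$.

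Put $r=\mu_\infty(x_0)=\|y\|_*+\int_0^\infty\sigma\,dt$. The norm on $Z$ is Euclidean, so $y(q)=\|y\|_*$ implies $y(q')=\|y\|_*\,(q',q)$ for all $q'\in Z$. Let $V$ be the space of functions $v=\langle f_{p'},f_q\rangle$, where $p'=\xi'+q'\in P^+\oplus Z$. Each of them is the sum of the constant $a=(q',q)$ and the decaying function $h=\langle f_{\xi'},f_q\rangle$, and
$$
p'x_0=ar+\int_0^\infty\sigma h\,dt=:\ell(v).
$$
We say that $\sigma':[0,T]\to[0,1]$ represents the functional $v\mapsto\int_0^T\sigma'v\,dt$ on $V$. If $\sigma'$ represents $\ell$, then the control $\sigma'f_q$, extended by zero, satisfies (5) and is $q$-extremal, so it is optimal.

Assume that $\ell$ is not represented for any $T$. The functionals represented on $[0,T]$ form a compact convex set with the support function $v\mapsto\int_0^Tv_+\,dt$. Hence there are unit vectors $v_T\in V$ with $\ell(v_T)>\int_0^T(v_T)_+\,dt$. A limit point $v=a+h\ne0$ as $T\to\infty$ satisfies $\int_0^\infty v_+\,dt\le\ell(v)<\infty$, so $a\le0$. Then
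$$
\int_0^\infty v_+\,dt\le ar+\int_0^\infty\sigma h\,dt\le\int_0^\infty\sigma v\,dt\le\int_0^\infty v_+\,dt.
$$
It follows that $\sigma=1$ where $v>0$, $\sigma=0$ where $v<0$, and $a(r-\int\sigma)=0$. If $a=0$, Lemma~2 contradicts the integrability of $\sigma$. If $a<0$, then $\sigma$ has compact support and $r=\int\sigma$, so $\sigma$ itself represents $\ell$. In both cases we have a contradiction.

Thus $\ell$ is represented on some segment $[0,T]$. Among its representatives we choose $\sigma'$ with the least moment $\int_0^Tt\sigma'\,dt$. The pairs (moment, functional) form a compact convex subset of $\R\times V^*$, and $\sigma'$ gives a boundary point of it. Hence $\sigma'$ maximizes $\int_0^T(bt+v)\sigma'\,dt$ among all functions with values in $[0,1]$, for some non-zero $(b,v)\in\R\times V$. The analytic function $bt+v(t)$ is not identically zero, because $v$ is bounded on $[0,\infty)$. So $\sigma'$ is the indicator of the set $\{bt+v>0\}\cap[0,T]$, a finite union of intervals. This proves (c).

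\smallskip
{\it Uniqueness.} The hyperbolic case is covered by Theorem~2. Let (c) hold with $E^c\ne0$, and take a small non-zero $x_0\in E^c$. By Corollary~1, all states $e^{\tau A}x_0$ have the same positive cost. Waiting until the time $\tau$ and then acting optimally is therefore optimal for every $\tau$. A unique optimal control would vanish identically, which is impossible. $\square$

\medskip
A control as in (c), supported in $[0,T]$, brings $x_0$ to $E^-$ at time $T$. Thus (I) and (II) reduce the infinite horizon problem to a finite horizon one on $\R^n/E^-$.

\begin{corollary} Let $m=1$. Every $x_0\in\A_\infty$ has an optimal control if and only if either $A$ is hyperbolic, or $\dim E^c=1$ and $A$ has no positive real eigenvalue.
\end{corollary}

\noindent{\bf Proof.} Under (I), $|qB|$ is a norm on $P^c$, so $\dim E^c\le1$. If $\dim E^c=1$, then $f_q$ is a non-zero constant for $q\in P^c\setminus\{0\}$, and (I) holds. A left eigenvector $\xi$ with a positive eigenvalue violates (II). If there is none, all exponents in $f_\xi f_q$ are non-real, and (II) holds. $\square$

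\section{Rate of Convergence}

We fix a closed ball $Q\subset\A_\infty$ centered at the origin and study
$$
\Delta(T)=\sup_{x_0\in Q}\big(\mu_T(x_0)-\mu_\infty(x_0)\big).
$$
All estimates in this section are for sufficiently large $T$. The sign $\asymp$ means that the ratio stays between two positive constants.

The natural map $E^c\to Z^*$ is onto. Hence there is $\eta>0$ with the following property: for any $q\in Z$ with $\|q\|=1$, some $x_q\in Q\cap E^c$ satisfies $qx_q=\|x_q\|_*=\eta$. By Proposition~1 and Corollary~1,
$$
\Delta(T)\ge px_q-\eta-H_T(p)\qquad\text{for every covector }p. \eqno(10)
$$
Further, if $p'\in P^c$ and $q'=p'N\in Z$, then $p'e^{-tA}=(p'-tq')e^{-tS}$, so that
$$
|f_{p'}(t)+tf_{q'}(t)|\le C|p'|,\qquad t\in\R. \eqno(11)
$$
If $\nu=1$, there is such a pair with $q'\ne0$.

\begin{theorem} If (I) holds, then $\Delta(T)\le Ce^{-\alpha T/6}$. Otherwise $\Delta(T)\ge cT^{-k}$ for some $k$, and one can take $k=1$ if $\nu=1$.
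\end{theorem}

\noindent{\bf Proof.} Under (I) we have $\nu=0$, and Lemma~1 holds with $\rho$ replaced by zero. Then so does (8), and we take $L=T/6$.

Let $\nu=1$, and take $p'$ as in (11) with $q'\ne0$. Since $p'\notin Z$, there is $x_0\in Q\cap E^c$ annihilated by $Z$ with $p'x_0>0$. Then $\mu_\infty(x_0)=0$. By (11), $H_T(cp'/T)=0$ for a small $c$, hence $\mu_T(x_0)\ge c\,p'x_0/T$.

Let $\nu=0$ and let (I) fail. Take $q$ with $\|q\|=1$ such that $g=1-|f_q|^2\ge0$ is not constant. The function $g$ solves a linear differential equation with constant coefficients, of some order $k+1$, whose characteristic roots are simple and imaginary. So the vector $(g,g',\ldots,g^{(k)})$ stays away from zero and has a bounded derivative. Consequently, on every interval of some fixed length, one of its components has modulus at least $c$ throughout.

We use the elementary sublevel estimate (see \cite{CCW}): if $j\ge1$ and $|g^{(j)}|\ge c$ on an interval, then the part of this interval where $|g|\le\e$ has measure at most $C_j(\e/c)^{1/j}$. It gives $\mes\{t\in[0,T]:g<2\e\}\le CT\e^{1/k}$ for small $\e$. For $p=(1+\e)q$ we have $|f_p|\le1+\e$, and $|f_p|>1$ implies $g<2\e$. By (10), $\Delta(T)\ge\e(\eta-CT\e^{1/k})$. It remains to take $\e=cT^{-k}$ with a small $c$. $\square$

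\begin{theorem} Let $d\ge1$. Assume that $m=1$, or that $m\ge2$ and $B$ lies outside a certain set of measure zero, which depends on $A$. If $\nu=0$, then
$$
c\,\rho(2T)^2\le\Delta(T)\le C\rho(T/6)^2.
$$
If $\nu=1$, then
$$
\Delta(T)\asymp R(T):=\min_{1\le L\le T}\Big(\rho(L)^2+\frac LT\Big).
$$
The upper bounds hold for every $B$ which satisfies the Kalman condition.
\end{theorem}

\noindent{\bf Proof.} We have $e^{-\alpha L}\le C\rho(L)^2$. Also $R(T)\to0$, so the minimizing $L$ satisfies $L\to\infty$ and $L/T\to0$. Both upper bounds now follow from (8). For the lower bounds we need switching functions which come close to 1 in norm only at prescribed phases.

\begin{lemma} Under the assumptions of the theorem, there are $c_0,C_0>0$ with the following property. For any $\theta\in\T^d$ there exist $q\in Z$ and $p'\in P^c$ such that $\|q\|=1$, $|p'|\le C_0\nu$ and
$$
|f_{q+p'/T}(t)|\le1-c_0|2t\omega-2\theta|^2-\nu\,\frac{c_0t-C_0}T,\qquad0\le t\le T.
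$$
\end{lemma}

\noindent The lemma is proved in the Appendix. Let $\gamma\in(0,c_0/4)$ be a small constant. We set
$$
\Lambda=2T,\ \ \e=\gamma\rho(\Lambda)^2\quad\text{if }\nu=0;\qquad
\Lambda=\tfrac12TR(T),\ \ \e=\tfrac12\gamma R(T)\quad\text{if }\nu=1.
$$
The inequality $\rho(L)\ge L^{-1/d}$ implies $R(T)\ge T^{-2/(d+2)}$. So for $\nu=1$ we have $\e T\to\infty$, $1\le\Lambda\le T$ and $\rho(\Lambda)^2\ge R(T)-\Lambda/T=R(T)/2$. In both cases $\e\le\gamma\rho(\Lambda)^2$, $\e\to0$ and $\nu/T=o(\e)$.

Put $p=(1+\e)(q+p'/T)$. The lemma gives
$$
|f_p(t)|\le1+2\e-c_0|2t\omega-2\theta|^2-c_0\nu t/T,\qquad0\le t\le T.
$$
If $\nu=1$ and $|f_p(t)|>1$, then $t<2\e T/c_0<\Lambda/2$. Thus in both cases $H_T(p)\le2\e\mes W_\theta$, where
$$
W_\theta=\big\{t\in[0,\Lambda/2]:\ |2t\omega-2\theta|<\sqrt{2\gamma/c_0}\,\rho(\Lambda)\big\}.
$$
If $\rho(\Lambda)=\delta(\Lambda)$, we place $2\theta$ at distance $\delta(\Lambda)$ from the set $\{s\omega:0\le s\le\Lambda\}$, and $W_\theta$ is empty. If $\rho(\Lambda)=\Lambda^{-1/d}$, the mean value of $\mes W_\theta$ over $\theta\in\T^d$ is at most $C\gamma^{d/2}$, since doubling preserves the measure on $\T^d$. For a small fixed $\gamma$ we can therefore always find $\theta$ with $\mes W_\theta\le\eta/4$. Then (10) gives
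$$
\Delta(T)\ge\e\eta-C\nu/T-\e\eta/2\ge c\e.\qquad\square
$$

\begin{corollary} Under the assumptions of Theorem~5, let
$$
|\langle k,\omega\rangle|\ge c|k|^{-\tau},\quad\forall\,k\in\mathbb Z^d\setminus\{0\},\qquad\text{for some }\tau\in[0,d). \eqno(12)
$$
Then $\Delta(T)\asymp T^{-2/d}$ if $\nu=0$, and $\Delta(T)\asymp T^{-2/(d+2)}$ if $\nu=1$.
\end{corollary}

\noindent Condition (12) always holds if $d=1$. For any $d$ it holds for almost all $\omega$, with any $\tau\in(d-1,d)$.

\medskip
\noindent{\bf Proof.} It is enough to show that $\delta(L)\le r:=L^{-1/d}$ for large $L$. We use a standard Fourier argument (see \cite{BGW} for sharper results). Let $\varphi,\chi\ge0$ be smooth functions with integral 1, supported in the unit ball of $\R^d$ and in $[0,1]$ respectively. Let $\varphi_r$ be the periodization of $r^{-d}\varphi(\cdot/r)$. Then
$$
\frac{(2\pi)^d}L\int\chi(t/L)\,\varphi_r(t\omega-\theta)\,dt
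=1+\sum_{k\ne0}\hat\varphi(rk)\,\hat\chi(-L\langle k,\omega\rangle)\,e^{-i\langle k,\theta\rangle}.
$$
For any $j$, the modulus of the sum is at most
$$
C_jL^{-j}\sum_k|\hat\varphi(rk)|\,|k|^{j\tau}\le C'_jL^{1-j(1-\tau/d)}.
$$
This tends to zero if $j$ is large. So the integral is positive for all $\theta$, and $\delta(L)\le r$. $\square$

\medskip
If $d=0$ and $\nu=0$, then (I) holds. In the remaining case we find the order for every $B$.

\begin{theorem} Let $d=0$ and $\nu=1$. If $\xi BB^*q^*\ne0$ for some $q\in Z$ and some generalized left eigenvector $\xi$ with a real eigenvalue $\lambda>0$, then $\Delta(T)\asymp(\ln T)/T$. Otherwise $\Delta(T)\asymp1/T$.
\end{theorem}

\noindent For $m=1$, the first case occurs exactly when $A$ has a positive real eigenvalue.

\medskip
\noindent{\bf Proof.} Theorem~4 and estimate (8) with $L=\alpha^{-1}\ln T$ give $c/T\le\Delta(T)\le C(\ln T)/T$. Note that $f_q$ is constant for $q\in Z$, and $\langle f_\xi,f_q\rangle=\xi e^{-tA}BB^*q^*$.

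Consider the first case, and take $p'$ and $q'\ne0$ as in (11). After a small perturbation and a rescaling of $q$, we may assume that $\|q\|=1$ and $\langle f_{q'},f_q\rangle>0$. Replace $\xi$ by a multiple of $\xi N^j$, with the largest $j$ such that $\xi N^jBB^*q^*\ne0$, so that $\langle f_\xi,f_q\rangle=-e^{-\lambda t}$. Put $w=\xi+p'/T$ and $\psi(t)=e^{-\lambda t}+t/T$. By (11), on $[0,T]$ we have
$$
\langle f_w,f_q\rangle\le-c\psi+C/T,\qquad|f_w|^2\le C(\psi+1/T).
$$
Hence $|f_{q+sw}|^2\le1-c\psi+C/T$ for a small fixed $s>0$. Since $\min\psi\ge\ln(\lambda T)/(\lambda T)$, we get $|f_{q+sw}|\le1-\e$ on $[0,T]$, with $\e=c(\ln T)/T$. The covector $p=(1+\e)(q+sw)$ has $H_T(p)=0$. As $\xi x_q=0$, inequality (10) gives $\Delta(T)\ge\e\eta-C/T$, as required.

In the second case, let $\mathcal H$ be the linear hull of the functions $\langle f_\xi,f_q\rangle$, $\xi\in P^+$, $q\in Z$, equipped with some norm $|\cdot|_{\mathcal H}$. Only non-real exponents occur in it, so any non-zero $h\in\mathcal H$ is positive on a subset of $[0,\infty)$ of infinite measure. Let $M$ be as in the proof of Theorem~1. For unit vectors $h\in\mathcal H$ and $\xi\in P^+$ there are $L_1,\beta>0$ such that $h>\beta$ and $|f_\xi|^2>\beta$ on a compact subset of $[0,L_1]$ of measure greater than $M$. (If one of the two spaces is zero, we omit the corresponding inequality.) This property persists under small changes of $h$ and $\xi$, so by compactness $L_1$ and $\beta$ can be chosen uniformly.

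Now take arbitrary $h$ and $\xi$, and put $g=2h+|f_\xi|^2$, $G=2|h|_{\mathcal H}+|\xi|^2$. By homogeneity, $g\ge\beta G$ on a subset of $[0,L_1]$ of measure greater than $M$. On the other hand, $g(t)\le Ce^{-\alpha t}G$ for $t\ge0$. Fix $L\ge L_1$ with $Ce^{-\alpha L}\le\beta$.

Let $p$ and $\hat p=\xi+q$ be as in the proof of Theorem~1. Then $|f_{\hat p}|^2=\|q\|^2+g$ with $h=\langle f_\xi,f_q\rangle$. Hence there is $t\le L$ such that $|f_p(t)|\le1$ and $|f_{\hat p}(t)|\ge\sup_{[L,\infty)}|f_{\hat p}|$. As $L$ is fixed, (4) shows that (9) holds with $\e=C/T$. We have seen that (9) implies $\mu_T(x_0)-\mu_\infty(x_0)\le C\e$. $\square$

\section{Low-dimensional Systems}

\subsection{Classical examples}

For the free particle $\dot x^1=x^2$, $\dot x^2=u$ and for the harmonic oscillator $\dot x^1=x^2$, $\dot x^2=-x^1+u$, Corollary~1 gives $\mu_\infty=|x_0^2|$ and $\mu_\infty=|x_0|$ respectively. These are the values found in \cite{AK} by constructing optimal trajectories. The corresponding orders of $\Delta(T)$ are $T^{-1}$ and $T^{-2}$. If we add the equation $\dot x^3=x^3+u$ to the free particle, the order becomes $(\ln T)/T$.

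\subsection{Two oscillators}

Let $z_1,z_2\in\mathbb C$ and $u\in[-1,1]$. The resonant system $\dot z_1=iz_1+z_2$, $\dot z_2=iz_2+u$ has $d=\nu=1$, so $\Delta(T)\asymp T^{-2/3}$.

Now consider $\dot z_1=iz_1+u$, $\dot z_2=i\beta z_2+u$, where $1<\beta<2$. If $\beta$ is rational, then $\Delta(T)\asymp T^{-2}$. If $\beta$ is irrational, the covector $\re(\zeta_1z_1+\zeta_2z_2)$ has norm $|\zeta_1|+|\zeta_2|$, so $\mu_\infty=\max\{|z_1|,|z_2|\}$. For almost all $\beta$, and for $\beta=\sqrt2$, we have $\Delta(T)\asymp T^{-1}$.

\begin{prop} For any positive function $\psi(T)$ which tends to zero as $T\to\infty$, there is $\beta\in(1,2)$ such that this system has $\limsup_{T\to\infty}\Delta(T)/\psi(T)=\infty$.
\end{prop}

\noindent{\bf Proof.} Choose $T_j\ge j$ with $\psi(T_j)\le j^{-3}$. By Baire's theorem, there is an irrational $\beta\in(1,2)$ such that, for infinitely many $j$, we have $|j\beta-k|<1/(2T_j)$ with an integer $k$. Take $\omega=(1,\beta)$. For these $j$, the angle $j\theta_2-k\theta_1$ stays within distance 1 of zero along the curve $t\omega$, $0\le t\le2T_j$. Hence $\delta(2T_j)\ge(\pi-1)/\sqrt{j^2+k^2}\ge c/j$, and $\Delta(T_j)\ge cj^{-2}$ by Theorem~5. $\square$

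\subsection{Systems with an unstable part}

Without hyperbolicity, an optimal control may be unique and have infinitely many switchings. Consider the system $\dot x=x+u$, $\dot z=iz+u$ on $\R\times\mathbb C$, with $u\in[-1,1]$. There is $p\in D$ with $f_p(t)=e^{-t}+\cos t$. The $p$-extremal control $u$ is the indicator of the set $\{t\ge0:1-\cos t<e^{-t}\}$. This set has finite measure, contains all points $2k\pi$, $k\ge0$, and is not connected across the points $(2k+1)\pi$. By (5), $u$ stabilizes $x_0=-\int_0^\infty e^{-tA}Bu\,dt$. By (6), $u$ is optimal and $p$ is a maximizer in (7). By Theorem~2, there is no other optimal control.

Finally, let $z,w,u\in\mathbb C$, $|u|\le1$, and
$$
\dot z=iz+u,\qquad\dot w=(1+i)w+au+b\bar u,\qquad(a,b)\ne(0,0).
$$
Here $f_q(t)=-\zeta e^{it}$ with $\zeta\in\mathbb C$, so (I) holds. The functions in (II) are
$$
e^{-t}\re\big(\kappa(a\zeta+b\bar\zeta e^{-2it})\big),\qquad\kappa,\zeta\in\mathbb C.
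$$
If $|b|>|a|$, they change sign whenever $\kappa\zeta\ne0$. If $|b|\le|a|$, the choice $\kappa a\zeta>0$ gives a non-zero non-negative function. Thus all stabilizable states have optimal controls if and only if $|b|>|a|$. For $m\ge2$ this property is not determined by $A$ alone.

\section{Conclusion}

For a controllable system with control in the Euclidean ball, hyperbolicity is equivalent to unique solvability of the infinite horizon problem from all stabilizable states. Conditions (I) and (II) together are equivalent to solvability from all these states, and (I) alone is equivalent to exponential decay of $\Delta(T)$. If (I) fails, we have found the order of $\Delta(T)$, up to constant factors in the cost and the horizon, except for a null set of matrices $B$ when $m\ge2$ and $d\ge1$. For those matrices we have only the bounds of Theorems~1 and~4, and the exact order remains open.

\section*{Appendix}

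\subsection*{Proof of Lemma~3}

Let $\lambda_1,\ldots,\lambda_l$ be the distinct numbers $\lambda\ge0$ such that $i\lambda$ is an eigenvalue of $A$. Write $\lambda_j=\langle k_j,\omega\rangle$ with $k_j\in\mathbb Z^d$. The vectors $k_j$ generate $\mathbb Z^d$, so each coordinate of $2\theta$ is an integer combination of the angles $\langle k_j,2\theta\rangle$. Since $\pi|\sin a|\ge\operatorname{dist}(2a,2\pi\mathbb Z)$, we get
$$
\sum_j\sin^2\langle k_j,\theta\rangle\ge c|2\theta|^2,\qquad\theta\in\T^d. \eqno(13)
$$
Choose non-zero rows $w_j$ with $w_jA=-i\lambda_jw_j$, real if $\lambda_j=0$. If $\nu=1$, we number and choose them so that $w_1=w'N$ for some $w'$ in the complexification of $P^c$. Let $b_j$ be the row $-w_jB$ written as a column. For $q=\re\sum\zeta_jw_j$ we have
$$
F_q(\theta)=\re\sum_j\zeta_je^{i\langle k_j,\theta\rangle}b_j.
$$

It is enough to find such a covector $q$ with $\|q\|=1$, a covector $q'=\nu\re(\zeta'w_1)$ and a point $\theta_0$ for which
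$$
|F_{q-sq'}(\theta)|\le1-c\nu s-c|2\theta-2\theta_0|^2,\qquad\theta\in\T^d,\quad0\le s\le1. \eqno(14)
$$
Indeed, multiplying each $\zeta_j$ by $e^{i\langle k_j,\vartheta\rangle}$ and $\zeta'$ by $e^{i\langle k_1,\vartheta\rangle}$ shifts the argument of $F_{q-sq'}$ by $\vartheta$. So $\theta_0$ can be moved to any point of $\T^d$. We then solve $p'N=q'$ with $p'\in P^c$, $|p'|\le C\nu$, and combine (11) with (14) for $s=t/T$.

\smallskip
{\it Case $m=1$.} The Kalman condition gives $b_j\ne0$. Take $\zeta_j=1/(lb_j)$, $\zeta'=\zeta_1$ and $\theta_0=0$. Then
$$
F_{q-sq'}(\theta)=\frac1l\Big((1-\nu s)\cos\langle k_1,\theta\rangle+\sum_{j\ge2}\cos\langle k_j,\theta\rangle\Big),
$$
and $\|q\|=1$. The modulus of this function is at most $1-\nu s/l$. It is also at most $1-\frac1{2l}\sum_j\sin^2\langle k_j,\theta\rangle$. The half-sum of the two bounds, together with (13), gives (14).

\smallskip
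{\it Case $m\ge2$.} The vector $b=(b_1,\ldots,b_l)$ belongs to a product $X$ of spaces $\mathbb C^m$, with the factor $\R^m$ if $\lambda_j=0$. We regard $X$ as a real Euclidean space. The rows $\re w_j$ and the rows $\operatorname{Im}w_j$ with $\lambda_j\ne0$ are linearly independent, so the linear map $B\mapsto b$ is onto. Hence it suffices to treat almost every $b\in X$. For $q=\re\sum w_j$ and a unit vector $v\in\R^m$ we have
$$
\langle F_q(\theta),v\rangle=\langle b,\phi\rangle,\qquad\phi=\phi(\theta,v)=\big(e^{-i\langle k_j,\theta\rangle}v\big)_{j=1}^l.
$$
The function $\Phi(b)=\max_{\theta,v}\langle b,\phi\rangle=\|q\|$ is convex and Lipschitz on $X$. By Alexandrov's theorem \cite[Section~6.4]{EG}, a convex function has a second order Taylor expansion at almost every point. Let $b$ be such a point, let the maximum be attained at $(\theta_0,v_0)$, and put $\phi_0=\phi(\theta_0,v_0)$. Then $\nabla\Phi(b)=\phi_0$, and
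$$
\langle b+z,\phi\rangle\le\Phi(b+z)\le\Phi(b)+\langle z,\phi_0\rangle+C|z|^2,\qquad\forall\,z\in X.
$$
The choice $z=(\phi-\phi_0)/(2C)$ gives
$$
\langle F_q(\theta),v\rangle\le\Phi(b)-c|\phi-\phi_0|^2. \eqno(15)
$$
Since $|e^{ia}v-v_0|\ge|\sin a|$, inequality (13) implies $|\phi-\phi_0|\ge c|2\theta-2\theta_0|$. If $\nu=0$, we divide $q$ by $\Phi(b)$ and obtain (14).

Let $\nu=1$. We claim that the number
$$
a=\langle F_{\re w_1}(\theta_0),v_0\rangle=\frac d{ds}\Big|_{s=1}\Phi(sb_1,b_2,\ldots,b_l)
$$
is non-zero for almost all $b$. As $m\ge2$, for almost every $b_1$ the vector $\re(e^{i\langle k_1,\theta\rangle}b_1)$ does not vanish for any $\theta$. Then $\Phi(sb_1,b_2,\ldots,b_l)^2$ is the maximum of a compact family of strictly convex quadratic polynomials in $s$, so it is strictly convex. Thus the convex function $s\mapsto\Phi(sb_1,b_2,\ldots,b_l)$ has at most one minimum point, and its derivative vanishes for at most one $s$. The claim follows from Fubini's theorem in polar coordinates for $b_1$.

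Take $q'=\operatorname{sign}(a)\re w_1$. Then $\langle F_{q'}(\theta),v\rangle\ge|a|-C|\phi-\phi_0|$. With $c$ from (15), we have $Cs|\phi-\phi_0|\le\frac c2|\phi-\phi_0|^2+C's^2$. Hence, for a small $s_0>0$,
$$
\langle F_{q-sq'}(\theta),v\rangle\le\Phi(b)-\frac c2|\phi-\phi_0|^2-\frac{|a|}2\,s,\qquad0\le s\le s_0.
$$
Replacing $q$ by $q/\Phi(b)$ and $q'$ by $s_0q'/\Phi(b)$, we obtain (14). $\square$

\end{document}
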